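# Which Ontologies Can Be Embedded? An Exact Characterization of the Expressive Power of Convex Geometric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based embeddings represent entities as vectors and relations as convex sets, so that the rules of an ontology become geometric constraints. Quasi-chained existential rules are known to be compatible with this representation, and some other rules are known not to be. We determine the exact boundary, up to rewriting of the ontology. A query can be expressed by existential rules that always have faithful convex models if and only if it is recursively enumerable, preserved under homomorphisms, and invariant under colour refinement, the one-dimensional Weisfeiler–Leman test. Finitely many linear inequalities per region suffice if and only if the query is also decidable. In both cases one dimension per entity is enough. We also characterize the power of quasi-chained rules. For consistency checking they reach the limit of convexity on all frontier-guarded ontologies, but they fall short of it in general.

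## 1 Introduction

Knowledge graph embeddings represent entities as vectors and use their geometry to predict missing facts. In many models, a fact $R(a,b)$ is accepted when the concatenated vectors of $a$ and $b$ fall in a convex region associated with $R$. Examples include TransE (Bordes et al. 2013), BoxE (Abboud et al. 2020), ExpressivE (Pavlović and Sallinger 2023) and octagon embeddings (Charpenay and Schockaert 2024). A rule then becomes a constraint on regions. If it is met throughout the space, all predictions respect the rule, even for entities whose vectors are learned later.

Gutiérrez-Basulto and Schockaert (2018) turned this view into a semantics and asked which ontologies are compatible with it. They showed that convex regions can represent every finite model of a set of *quasi-chained* rules, whose bodies are tree-shaped. They also showed that the mutual exclusion rule $R(X,Y)\wedge S(X,Y)\to\bot$ can leave a satisfiable knowledge base without any convex model.

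These results do not locate the boundary, and the shape of individual rules does not determine it. The intersection rule $R(X,Y)\wedge S(X,Y)\to Q(X,Y)$ has the same body as mutual exclusion but causes no difficulty. Irreflexivity can rule out convex models on its own, yet does not when combined with transitivity.

**Objective and Contributions.** We ask which inferences can be made by an ontology whose knowledge bases all have faithful convex models. As usual in the study of expressive power, the ontology may use auxiliary relation names. The answers are summarized below. Here *monotone* means preserved under homomorphisms, and *WL-invariant* means invariant under colour refinement.

| Setting | Queries captured |
|---|---|
| Arbitrary models (Rudolph and Thomazo 2015) | recursively enumerable and monotone |
| Convex models (Theorem 1a) | recursively enumerable, monotone and WL-invariant |
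| Polyhedral models (Theorem 1b) | decidable, monotone and WL-invariant |
| Quasi-chained rules, Boolean queries (Proposition 4) | recursively enumerable, monotone and witnessed by forests |

The price of convexity is thus exactly WL-invariance, the same property that limits message-passing graph neural networks (Morris et al. 2019; Xu et al. 2019). Necessity follows from an averaging argument. Our main technical contribution is the converse, which needs one finite ontology that works for all databases, and finite-dimensional convex regions for all of its auxiliary names.

Proofs that are not given in the text can be found in the appendix.

## 2 Background

### 2.1 Existential Rules and Queries

**Syntax.** An *existential rule* has the form $B_1\wedge\dots\wedge B_s\to\exists\bar Z\,H$, where $s\ge0$ and the atoms contain no constants. Every variable of $H$ occurs in the body or in $\bar Z$. A *constraint* has head $\bot$. An *ontology* is a finite set of rules and constraints, with the usual first-order semantics. Relation names may be nullary.

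We fix a finite non-empty *schema* $\mathcal S$ of relation names of positive arity. A *database* $D$ is a finite set of facts over $\mathcal S$, and $\mathrm{dom}(D)$ is the set of its constants.

**Queries.** A *pointed database* is a pair $(D,\bar a)$ with $\bar a\in\mathrm{dom}(D)^k$. A $k$-ary *query* $q$ is a set of pointed databases that is closed under isomorphism. It is *Boolean* if $k=0$. We call $\bar a$ an *answer* on $D$ if $(D,\bar a)\in q$.

The query is *monotone* if $(G,\bar b)\in q$ implies $(D,\bar a)\in q$ whenever some homomorphism $G\to D$ sends $\bar b$ to $\bar a$. For any ontology $\Sigma$ and relation name $Q$, the query $\{(D,\bar a):(\Sigma,D)\models Q(\bar a)\}$ is monotone and recursively enumerable (r.e.).

### 2.2 Colour Refinement

The *incidence graph* of $D$ has a node for each constant and each fact. An edge labelled $i$ joins $R(c_1,\dots,c_r)$ to $c_i$, so parallel edges are possible. We call $D$ a *forest* if this multigraph has no cycle.

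For a pointed database $(D,\bar a)$, colour each fact by its relation name and each constant $c$ by $\{i:a_i=c\}$. *Colour refinement* repeatedly splits the colour classes according to how many edges of each label a node sends to each class.

Two pointed databases are *indistinguishable* if, when this process is run on their disjoint union, every final colour occurs equally often in both. A query is *WL-invariant* if it never separates indistinguishable pointed databases. This is the relational Weisfeiler–Leman test with the candidate answer marked (cf. Barceló et al. 2022; Huang et al. 2023).

## 3 Geometric Models

The geometric models of Gutiérrez-Basulto and Schockaert (2018) must remain valid when arbitrary vectors are added as new constants. This amounts to requiring that the rules hold on the whole space.

**Definition 1 (Convex model).** A *convex model* of $(\Sigma,D)$ is a model of $\Sigma$ with universe $\mathbb R^d$, for some finite $d$, in which every $r$-ary relation is a convex subset of $\mathbb R^{rd}$. It comes with a map $\eta:\mathrm{dom}(D)\to\mathbb R^d$ under which the facts of $D$ hold.

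We call a region *polyhedral* if it is an intersection of finitely many open or closed half-spaces. A *polytope* is a closed and bounded polyhedral region.

**Definition 2 (Capturing a query).** An ontology $\Sigma$ with a distinguished name $Q\notin\mathcal S$ *captures* $q$ if, for every database $D$:

1. $(\Sigma,D)\models Q(\bar a)$ for every answer $\bar a$ on $D$; and
2. some convex model of $(\Sigma,D)$ satisfies $Q(\bar a)$ for no other $\bar a\in\mathrm{dom}(D)^k$.

We say that $q$ is captured *with regions of a given kind* if the models in condition 2 can be chosen to use only such regions.

Thus $\Sigma$ expresses $q$ in the classical sense, and an embedding returns exactly the right answers. The embedding also respects $q$ on new vectors: whatever $q$ infers from the $\mathcal S$-facts that they satisfy lies in the region of $Q$. Consistency checking is the Boolean case, with the constraint $Q\to\bot$ added.

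Definition 2 lets us choose the axiomatization. Some such freedom is needed, because two ontologies may have the same satisfiable databases while only one is compatible with convexity.

**Example 1.** Let $\Sigma_0$ make $R$ and $S$ symmetric and forbid the following patterns:

$$A(X)\wedge B(X),\qquad R(X,Y)\wedge B(X)\wedge B(Y),\qquad S(X,Y)\wedge A(X)\wedge A(Y),$$
$$R(X,Y)\wedge S(X,U)\wedge S(Y,V),\qquad S(X,Y)\wedge R(X,U)\wedge R(Y,V).$$

These rules are quasi-chained and have no existential variables, so every satisfiable $(\Sigma_0,D)$ has a convex model. Let $\Sigma_1$ add $R(X,X)\to A(X)$ and $S(X,X)\to B(X)$.

In a model of $\Sigma_0$, an element with an $R$-loop is not in $B$ and has no $S$-edge, so it can safely be added to $A$. The case of $S$-loops is symmetric. Hence $\Sigma_0$ and $\Sigma_1$ have the same satisfiable databases.

One of these is $\{R(a,b),S(a,c),B(b),A(c)\}$. In a convex model of $\Sigma_1$, the midpoint of $a$ and $b$ would be in $A$, and the midpoint of $a$ and $c$ would be in $B$. The centroid of $a,b,c$ would then be in both $A$ and $B$, which is forbidden.

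## 4 Limitations of Convex Models

Let $\Delta(D)$ be the one-hot embedding of $D$. Its universe is the simplex $\Delta$ spanned by the unit vectors $e_c$ for $c\in\mathrm{dom}(D)$. Each relation is the convex hull of the tuples given by its facts.

We write $(G,\bar b)\rightsquigarrow(D,\bar a)$ if some homomorphism $G\to\Delta(D)$ sends each $b_i$ to $e_{a_i}$. Such a map is called a *fractional homomorphism*. The next result adapts a theorem of Butti and Dalmau (2021) to marked constants and to our treatment of repeated arguments.

**Proposition 1.** *A query is closed under $\rightsquigarrow$ if and only if it is monotone and WL-invariant.*

The necessary conditions now follow quickly.

**Proposition 2.** *If $q$ is captured by an ontology, then $q$ is r.e., monotone and WL-invariant. If $q$ is captured with semialgebraic regions, it is also decidable.*

*Proof.* Let $\Sigma$ capture $q$. Then $(D,\bar a)\in q$ iff $(\Sigma,D)\models Q(\bar a)$, so $q$ is r.e.

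Suppose that $(G,\bar b)\in q$ and $(G,\bar b)\rightsquigarrow(D,\bar a)$. In any convex model of $(\Sigma,D)$, the linear extension of $\eta$ is a homomorphism from $\Delta(D)$ to the model. Composing it with the fractional homomorphism gives a model of $(\Sigma,G)$ in which $\bar b$ denotes $\eta(\bar a)$. Hence every convex model of $(\Sigma,D)$ satisfies $Q(\bar a)$, so $\bar a$ is an answer. Proposition 1 applies.

For the second claim, enumerate all dimensions and all choices of polynomial formulas with real parameters for the regions. For each choice, we can decide whether some parameters and some $\eta$ give a model of $(\Sigma,D)$ that falsifies $Q(\bar a)$ (Tarski 1951). This search succeeds exactly on the non-answers, so the complement of $q$ is r.e. too. ∎

**Example 2.** The database $\{R(a,a),R(b,b),S(a,b),S(b,a)\}$ is indistinguishable from $\{R(a,a),R(b,b),S(a,a),S(b,b)\}$. Hence no ontology captures violations of mutual exclusion, whatever auxiliary names it uses. The same holds for irreflexivity, asymmetry and triangle-freeness: compare a directed cycle of length 2, 4 or 6 with two cycles of half that length.

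## 5 Capturing Queries with Convex Regions

Our main result is that there are no other obstacles.

**Theorem 1.** *Let $q$ be a query.*

*(a) $q$ is captured by some ontology if and only if it is r.e., monotone and WL-invariant.*

*(b) $q$ is captured with polyhedral regions if and only if it is decidable, monotone and WL-invariant. If such a query is Boolean, it is captured with polytopes.*

*In both cases, for a database $D$ with $n$ constants, the model can be chosen to have dimension $\max(n,2)$ and to interpret $\mathcal S$ as in $\Delta(D)$.*

By Proposition 2, curved semialgebraic regions such as balls and quadratic cones therefore capture no more queries than polyhedral ones.

The classical capture theorems enumerate the constants and copy the database onto the tape of a Turing machine. They provide no convex regions for the relations used in this process. Our construction never enumerates the constants, and instead rests on three ideas.

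**Linear Tests.** Let $M$ be a new $k$-ary name. A *linear test* has finitely many *global* unknowns $g$ and *local* unknowns $u$. For each $r$-ary $R\in\mathcal S\cup\{M\}$, it lists finitely many affine forms with integer coefficients in the $g$ and the $u(Y_1),\dots,u(Y_r)$.

On $(D,\bar a)$, the test produces an inequality $\lambda(\bar c)\ge0$ for each fact $R(\bar c)$ of $D\cup\{M(\bar a)\}$ and each form $\lambda$ of $R$. The unknowns of this system are the $g$ and the $u(c)$ for $c\in\mathrm{dom}(D)$. The test *fires* if the system has no real solution.

**Proposition 3.** *From $(G,\bar b)$ one can compute linear tests $\tau^+$ and $\tau^-$ such that, on every $(D,\bar a)$:*

- *$\tau^+$ fires iff $(G,\bar b)\rightsquigarrow(D,\bar a)$;*
- *$\tau^-$ fires iff $(D,\bar a)\not\rightsquigarrow(G,\bar b)$.*

When a test fires, rules can detect this by deriving a Farkas certificate. When it does not, a solution of the system gives convex regions that exclude every such derivation.

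**A Decision List.** For part (a), the ontology runs $\tau^+$ for every member of $q$. For part (b), it goes through all pointed databases $G_0,G_1,\dots$ in turn. At a member of $q$, it accepts if $\tau^+$ fires and moves on in any case. At a non-member, it moves on only if $\tau^-$ fires.

A non-answer is then stopped at its own position in the list, so its model needs to describe only finitely many tests.

**Indices as Extreme Points.** Finitely many rules simulate this infinite list by passing an index as an extra argument. In the model, indices are points on a parabola. A proper mixture of indices is never an index, so the conditions imposed at different indices do not interfere.

To obtain closed regions, we let these conditions relax linearly as we move away from an index. A test reports success by deriving a small negative number, which is examined only after all index arguments have been removed.

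The theorem applies directly to a given ontology.

**Corollary 1.** *Let $\Sigma$ be an ontology and $\mathcal O$ a finite set of names outside $\mathcal S$. The following are equivalent.*

1. *Some ontology $\Sigma'$ has the same satisfiable databases as $\Sigma$ and entails the same $\mathcal O$-facts about their constants, and every satisfiable $(\Sigma',D)$ has a convex model with exactly these $\mathcal O$-facts about $\mathrm{dom}(D)$.*
2. *Unsatisfiability under $\Sigma$, and entailment of each name in $\mathcal O$, are WL-invariant.*

*If these problems are also decidable, polyhedral regions suffice.*

*Proof.* Condition 1 implies condition 2 by the argument for Proposition 2, which also works with $\bot$ in place of $Q$. Conversely, apply Theorem 1 to each of the queries, using disjoint auxiliary names. Add $Q\to\bot$ for the unsatisfiability query. The resulting models agree on $\mathcal S$ and $\eta$, so they can be combined. ∎

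## 6 The Role of Quasi-chained Rules

We call a rule *quasi-chained* if its body is a forest. Equivalently, no body atom repeats a variable, and the atoms can be ordered so that each shares at most one variable with its predecessors.

The original definition allows repeated variables, but the representation result does not extend to that case. For instance, $R(X,X)\to\bot$ has no convex model together with $\{R(a,b),R(b,a)\}$.

A Boolean query is *witnessed by forests* if each of its members receives a homomorphism from a forest that is also a member.

**Proposition 4.** *For a Boolean query $q$, the following are equivalent.*

1. *$q=\{D:(\Sigma,D)\models Q\}$ for some quasi-chained ontology $\Sigma$.*
2. *$q$ is captured by a quasi-chained ontology.*
3. *$q$ is r.e., monotone and witnessed by forests.*

This lets us say when quasi-chainedness is necessary. A rule is *frontier-guarded* if the variables shared by its body and head occur together in one body atom. This class includes guarded and linear rules, and it can express every Boolean union of conjunctive queries.

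**Proposition 5.** *Let $\Sigma$ be frontier-guarded and $q=\{D:(\Sigma,D)\models Q\}$. If some ontology captures $q$, then a quasi-chained ontology does.*

**Beyond Frontier-guarded Rules.** In general, convex models are strictly more powerful than quasi-chained rules.

**Example 3.** Consider the rules

$$R(X,Y)\to T(X,Y),\qquad T(X,Y)\wedge T(Y,Z)\to T(X,Z),\qquad T(X,X)\to Q.$$

They capture the query "$R$ has a directed cycle". Indeed, if $D$ is acyclic, number its constants in topological order and interpret $R$ and $T$ by $\{(x,y)\in\mathbb R^2:y\ge x+1\}$. No forest has a directed cycle, so no quasi-chained ontology expresses this query.

## 7 Related Work

The closest work is that of Gutiérrez-Basulto and Schockaert (2018), from which we take the semantics and the one-hot embedding. Faithful embeddings have since been constructed for particular description logics (Lacerda, Ozaki, and Guimarães 2024; Lourenço et al. 2026). Other results describe the rules supported by particular shapes of regions (Abboud et al. 2020; Pavlović and Sallinger 2023; Charpenay and Schockaert 2024). Bourgaux et al. (2024) compare the resulting guarantees. We are not aware of an earlier necessary and sufficient condition for convex models in general.

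Rudolph and Thomazo (2015) proved that existential rules express all monotone r.e. queries. Bourgaux et al. (2021) proved that rules with a terminating standard chase express all monotone decidable Boolean queries. Theorem 1 gives the geometric counterparts of these two results.

Several of our tools come from constraint satisfaction. Fractional homomorphisms are the solutions of the basic linear programming relaxation (Kun et al. 2012), and their connection with colour refinement is due to Butti and Dalmau (2021). Proposition 3 is an application of linear programming duality. It is a convex analogue of homomorphism duality, where finite duals exist essentially only for trees (Nešetřil and Tardif 2000). Proposition 4 uses the power structure of Feder and Vardi (1998), and Proposition 5 uses the familiar technique of passing to high girth.

Replacing a computable list of axioms by finitely many, with the help of extra predicates, goes back to Kleene (1952). Monniaux (2019; 2026) places counter-machine configurations on a parabola to prove undecidability results for polyhedral invariants. We use the same device to keep indices apart.

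## 8 Conclusions and Future Work

Up to rewriting, an ontology admits faithful convex models exactly when its consequences are invariant under colour refinement. If reasoning is decidable, polyhedral regions suffice. An embedding method that must handle mutual exclusion, asymmetry or irreflexivity on all databases therefore has to give up convexity, or stop enforcing the rules on the whole space.

Our results concern expressive power. The ontologies that we construct simulate counter machines, and their regions may need very many inequalities. We also do not characterize the fixed axiomatizations that have convex models, which Example 1 shows to be a different question. Two natural next steps are to identify the queries whose regions have descriptions of polynomial size, and to determine how much of Theorem 1 survives without existential variables.

## Appendix

### Proof of Proposition 1

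Suppose first that $q$ is closed under $\rightsquigarrow$. Homomorphisms are fractional homomorphisms, so $q$ is monotone.

Let $(G,\bar b)$ and $(D,\bar a)$ be indistinguishable. Map each constant of $G$ to the barycentre of the constants of $D$ with the same final colour. This sends $b_i$ to $e_{a_i}$. Given a fact $R(c_1,\dots,c_r)$ of $G$, consider the facts of $D$ with its colour. Their $i$-th arguments run through the constants of $D$ with the colour of $c_i$, each equally often. The average of these facts is therefore the image of $(c_1,\dots,c_r)$. Hence $(G,\bar b)\rightsquigarrow(D,\bar a)$, and by symmetry $q$ is WL-invariant.

Conversely, let $h$ witness $(G,\bar b)\rightsquigarrow(D,\bar a)$. The vectors $h(c)$ and the weights of the convex combinations that witness the facts of $G$ solve a rational linear system. We may thus assume that they are rational, with a common denominator $\nu$.

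Make $\nu$ copies $(c,j)$ of each constant of $G$. Label them with constants of $D$, so that the labels of the copies of $c$ have distribution $h(c)$. For each fact $f=R(c_1,\dots,c_r)$, list $\nu$ facts of $D$ over $R$, with repetitions, whose average is $(h(c_1),\dots,h(c_r))$. Choose permutations $\pi_{f,i}$ such that $(c_i,\pi_{f,i}(j))$ is labelled with the $i$-th argument of the $j$-th listed fact.

Let $G_1$ consist of the facts
$$R\big((c_1,\pi_{f,1}(j)),\dots,(c_r,\pi_{f,r}(j))\big)$$
for all $f$ and $j$. Define $G_0$ in the same way with identity permutations. In both, identify all copies of each $b_i$. These copies all have the label $a_i$. We then have homomorphisms $(G,\bar b)\to(G_0,\bar b)$ and $(G_1,\bar b)\to(D,\bar a)$.

Partition the nodes of both incidence graphs according to the node of $G$ that they copy. A class has one member on each side if it comes from a marked constant or from a fact containing only marked constants. Otherwise it has $\nu$ members on each side. The number of edges with a given label from a node to a class depends only on the class of that node.

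This partition refines the initial colouring, and refinement never splits its classes. Hence $(G_0,\bar b)$ and $(G_1,\bar b)$ are indistinguishable. A monotone WL-invariant query that contains $(G,\bar b)$ therefore contains $(D,\bar a)$. ∎

### Proof of Proposition 3

Put $G^+=G\cup\{M(\bar b)\}$ and $D^+=D\cup\{M(\bar a)\}$. Then $(G,\bar b)\rightsquigarrow(D,\bar a)$ means that $G^+$ maps homomorphically to $\Delta(D^+)$.

The test $\tau^-$ has one local unknown for each constant of $G$. Its forms for $R$ are integer inequalities defining the polytope that interprets $R$ in $\Delta(G^+)$, or the form $-1$ if that polytope is empty. Its solutions are exactly the homomorphisms $D^+\to\Delta(G^+)$.

The test $\tau^+$ has a global unknown $g_f$ for each fact $f\in G^+$, and a local unknown $u_{f,i}$ for each position $i$ of $f$. It imposes the following conditions:

1. $\sum_i u_{f,i}(Y_i)\ge g_f$, attached to the relation name of $f$;
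2. $\sum_f g_f\ge1$, attached to $M$;
3. for each $c\in\mathrm{dom}(G)$, the equation $\sum u_{f,i}(Y_j)=0$, where the sum ranges over the occurrences $(f,i)$ of $c$. It is attached, as two inequalities, to every relation name and every position $j$.

Consider the vector space with one block $\mathbb R^{\mathrm{dom}(D)}$ for each pair $(f,i)$. Let $\mathcal P$ be the product, over $f\in G^+$, of the polytopes that interpret the name of $f$ in $\Delta(D^+)$. Let $\mathcal L$ be the subspace in which any two blocks for occurrences of the same constant agree. Then $G^+\to\Delta(D^+)$ iff $\mathcal P\cap\mathcal L\ne\emptyset$.

Values of the local unknowns define a linear functional $\Phi$ on this space. Condition 3 says that $\Phi$ vanishes on $\mathcal L$. Conditions 1 and 2 hold for suitable $g_f$ iff $\Phi\ge1$ on $\mathcal P$. Indeed, the minimum over a product is the sum of the minima over its factors, and an empty factor leaves its $g_f$ unconstrained by condition 1.

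Since $\mathcal P$ is compact and convex, such a functional exists iff $\mathcal P\cap\mathcal L=\emptyset$. ∎

### Proof of Theorem 1

Necessity is Proposition 2. We prove sufficiency.

**Extended Syntax.** We use equality, function symbols, and universally quantified variables that occur only in the head. These are eliminated in the standard way:

- A new non-empty predicate $\mathit{All}$ collects all arguments of all atoms, and guards the universally quantified variables.
- Equality becomes a new name, axiomatized as a congruence on $\mathit{All}$.
- Each function becomes its graph, with rules for totality and functionality on $\mathit{All}$.

A model of the resulting rules, restricted to $\mathit{All}$ and factored by the congruence, is a model of the original rules with the same $Q$-facts. Entailment is therefore preserved.

Conversely, take a model of the original rules whose universe is a convex set $B\subseteq\mathbb R^d$, with convex relations and affine functions. It gives a convex model of the resulting rules, with $\mathit{All}=B$. If $B$ is a polytope, so are the relations added by the translation.

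**Deriving Certificates.** We use a binary operation $\circ$, intended as the midpoint, a unary operation $-$, and nullary operations $0$ and $1$. They are subject to the identities

$$X\circ X=X,\qquad X\circ Y=Y\circ X,\qquad X\circ(-X)=0,$$
$$(X\circ Y)\circ(U\circ V)=(X\circ U)\circ(Y\circ V).\tag{1}$$

Put $\varepsilon_0=-1$ and $\varepsilon_{j+1}=\varepsilon_j\circ0$.

Add the constant forms $0$ and $1$ to the forms of $M$ in every test. This does not change when the test fires. For a suitable $s$, every form of the test is a sum of exactly $2^s$ *leaves*, each of the shape $0$, $\pm1$, $\pm g$ or $\pm u(Y_j)$. We write the form as a complete binary $\circ$-term with these leaves. Over the reals, this divides it by $2^s$ and so preserves its inequality.

**Lemma 1.** *Suppose that a test fires on $(D,\bar a)$. Give the unknowns of its system arbitrary values in an algebra satisfying (1). Let $N$ be a set that is closed under $\circ$ and contains the values of all the instantiated forms. Then $\varepsilon_j\in N$ for all sufficiently large $j$.*

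*Proof.* We first recall why the value of a complete binary term is unchanged by permuting its leaves. Depth one is commutativity. At greater depth, each half can be permuted freely by induction, and the last identity in (1) exchanges the second and third quarters. Conjugating a transposition between the first two quarters by this exchange gives a transposition between the halves. These permutations generate the full symmetric group.

By Farkas' lemma, some finite multiset of instantiated forms, before scaling, sums to a negative integer constant. Add copies of the form $1$ to make the sum $-1$. Then add copies of $0$ to make the number of forms a power of two. Combine them into a complete binary term, of depth $j$ say. Its value is in $N$.

Among its leaves, each unknown occurs equally often with both signs, and $-1$ occurs once more than $1$. Move opposite leaves next to each other and use $X\circ(-X)=0=0\circ0$. One leaf $-1$ remains and all others are $0$, so the value is $\varepsilon_j$. Since $0\in N$, all later terms of the sequence are in $N$ too. ∎

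**Indexed Rules.** We distinguish *plain* symbols, which include a unary name $\mathit{Ent}$, from *indexed* names $P$. An indexed name stands for a family $P_0,P_1,\dots$. Fix parameter variables $\bar X=X_1,\dots,X_k$. We consider three kinds of schemas.

- A *derivation schema* has the form
$$\beta\wedge P^1_{f_1(i)}(\bar T_1)\wedge\dots\wedge P^s_{f_s(i)}(\bar T_s)\to P_i(\bar T)\qquad(i\in J).$$
Here $J$ is decidable, the $f_j$ are computable on $J$, the $\bar T_j$ and $\bar T$ are tuples of terms, and $\beta$ is a conjunction of plain atoms that may mention $\bar X$.
- A *choice schema* is $\exists Z\,P_i(Z)$ or $\mathit{Ent}(Y)\to\exists Z\,P_i(Y,Z)$, for all $i$.
- A *midpoint schema* is $P_i(Z)\wedge P_i(Z')\to P_i(Z\circ Z')$, for all $i$.

Given a structure for the plain symbols, an *expansion at $\bar x$* interprets all the $P_i$ so that the schemas hold with $\bar X=\bar x$. A relation is *proper* if it does not contain all tuples over the universe.

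Link the head $P_i$ of each instance of a derivation schema to the $P^j_{f_j(i)}$ in its body. We call the schemas *acyclic* if this directed graph has no cycle.

**Lemma 2.** *For every finite set $\Pi$ of schemas there is a finite set $\Pi^\circ$ of rules with the following properties. Its new names include a unary name $\mathit{Zero}$ and a name $P(I,\bar X,\dots)$ for each indexed name $P$.*

1. *Every model of $\Pi^\circ$ has elements $n_0,n_1,\dots$ with $\mathit{Zero}(n_0)$ such that, for each tuple $\bar x$ of $\mathit{Ent}$-elements, the relations $P(n_i,\bar x,\cdot)$ form an expansion at $\bar x$.*
2. *Let $B\subseteq\mathbb R^d$ be convex with non-empty interior, where $d\ge2$. Interpret the plain symbols on $B$ by convex relations and affine functions, with $\circ$ the midpoint and $\mathit{Ent}$ a simplex $\Delta$. Let $W$ be a set of vertices of $\Delta^k$. For each $w\in W$, let $(P^w_i)$ be an expansion at $w$ by convex sets. Then the plain structure extends to a model of $\Pi^\circ$ with convex relations, in which $\mathit{Zero}$ is a single point $p_0$ and $P(p_0,w,\cdot)=P_0^w$ for all $w\in W$.*
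3. *Suppose in addition that $B$, the plain relations and all $P^w_i$ are polytopes, that only finitely many $P_i^w$ are proper, and that $\Pi$ is acyclic. Then the new relations can be chosen to be polytopes.*

*Proof.* The set $\Pi^\circ$ contains the rules

$$\exists I\,\mathit{Zero}(I),\qquad \mathit{Zero}(I)\to \mathit{Idx}(I),$$
$$\mathit{Idx}(I)\to\exists I'\,\mathit{Succ}(I,I'),\qquad \mathit{Succ}(I,I')\to \mathit{Idx}(I').$$

Write $\mathit{Ent}(\bar X)$ for $\bigwedge_j\mathit{Ent}(X_j)$. In choice and midpoint schemas, replace $P_i(\cdot)$ by $P(I,\bar X,\cdot)$, and add $\mathit{Idx}(I)\wedge\mathit{Ent}(\bar X)$ to the body.

For each derivation schema, take a deterministic counter machine with $c\ge s$ counters and the following behaviour (Minsky 1967). Started with $i$ in its first counter and zero in the others, it always halts. It accepts iff $i\in J$, and then holds $f_j(i)$ in counter $j$.

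Let $\bar Y$ list the variables of the schema other than $\bar X$. Each state $\sigma$ gets a new name $\sigma(\bar I,\bar X,\bar Y)$, where $\bar I=I_1,\dots,I_c$. Write $\bar I'$ for $\bar I$ with $I_j$ replaced by $I'$. We add the rules

$$\bigwedge_{j\le c}\mathit{Idx}(I_j)\wedge \mathit{Ent}(\bar X)\wedge\beta\wedge\bigwedge_{j\le s} P^j(I_j,\bar X,\bar T_j)\to \mathit{acc}(\bar I,\bar X,\bar Y)\tag{2}$$

$$\mathit{Succ}(I_j,I')\wedge\sigma'(\bar I',\bar X,\bar Y)\to\sigma(\bar I,\bar X,\bar Y)\tag{3}$$

$$\mathit{Succ}(I',I_j)\wedge\sigma'(\bar I',\bar X,\bar Y)\to\sigma(\bar I,\bar X,\bar Y)\tag{4}$$

$$\mathit{Zero}(I_j)\wedge\sigma''(\bar I,\bar X,\bar Y)\to\sigma(\bar I,\bar X,\bar Y)\tag{5}$$

$$\bigwedge_{2\le j\le c}\mathit{Zero}(I_j)\wedge \mathit{init}(\bar I,\bar X,\bar Y)\to P(I_1,\bar X,\bar T).\tag{6}$$

Here $\mathit{init}$ and $\mathit{acc}$ are the initial and accepting states. Rule (3) is added when $\sigma$ increments counter $j$ and goes to $\sigma'$. Rules (4) and (5) are added when $\sigma$ decrements counter $j$ and goes to $\sigma'$, or goes to $\sigma''$ if that counter is zero.

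*Part 1.* Choose $n_0$ with $\mathit{Zero}(n_0)$, and then $n_{i+1}$ with $\mathit{Succ}(n_i,n_{i+1})$. To verify instance $i$ of a derivation schema, apply (2), follow the run on input $i$ backwards using (3)–(5), and apply (6). The other schemas are immediate.

*Part 2.* Choose distinct points $p_0,p_1,\dots$ on a parabolic arc inside $B$. Each is an extreme point of their convex hull $K$. Put
$$\mathit{Zero}=\{p_0\},\qquad\mathit{Idx}=K,\qquad\mathit{Succ}=\mathrm{conv}\{(p_i,p_{i+1}):i\ge0\}.$$
Every point of $K$ has a successor in $K$. By extremality, a pair in $\mathit{Succ}$ that has some $p_i$ as one of its components is one of the generating pairs.

We describe the other relations through *cells*. A cell has a name, a location and a content. For each $w\in W$ and each proper $P_i^w$, create the following cells.

- One cell has name $P$, location $(p_i,w)$ and content $P_i^w$.
- For each derivation schema with head name $P$, consider the run of its machine on input $i$. Each configuration $(\sigma,m_1,\dots,m_c)$ of this run gives a cell with name $\sigma$ and location $(p_{m_1},\dots,p_{m_c},w)$. If the run accepts, the content is the set of values of $\bar Y$ satisfying the body of instance $i$ in the expansion at $w$. Otherwise the content is empty.

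The machine is deterministic, so a configuration determines its content even if it occurs on several runs. All contents are convex.

Consider a name with $c$ index arguments, where $c=1$ for the names $P$, and $r$ further arguments after $\bar X$. Its region consists of all $(v,\bar y)\in(K^c\times\Delta^k)\times B^r$ that satisfy this condition:

> If a cell with this name is located at $v$, then $\bar y$ belongs to its content.

Locations are extreme points of $K^c\times\Delta^k$. A proper convex combination of two tuples can therefore lie at a location only if both tuples lie there. Hence the region is convex.

Whenever the body of one of (2)–(6) holds, the index and parameter arguments of its head lie in $K$ and $\Delta$. So we need only check heads that lie at the location of a cell.

- In (2), each atom $P^j$ lies at $(p_{f_j(i)},w)$, where its region gives exactly $P^{j,w}_{f_j(i)}$. Thus $\bar y$ satisfies the body of the instance.
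- In (3)–(5), the $\mathit{Succ}$ or $\mathit{Zero}$ atom forces the other body atom to lie at the cell of the next configuration. That cell has the same content.
- In (6), the $\mathit{init}$ atom lies at the cell of the initial configuration on input $i$. So $i\in J$, and $\bar y$ satisfies the body of instance $i$. The head holds because $(P_i^w)$ is an expansion.

A choice rule has a witness at the location of a cell because $(P_i^w)$ is an expansion. Elsewhere, any witness will do. Midpoint rules hold by convexity.

*Part 3.* There are now finitely many cells. Choose $n^*\ge1$ larger than every index in their locations, and keep only $p_0,\dots,p_{n^*}$. Generate $\mathit{Succ}$ from the pairs $(p_i,p_{i+1})$ with $i<n^*$, together with $(p_{n^*},p_{n^*})$. Then $K$ is a polygon, and the verification in Part 2 is unchanged.

For a cell $\gamma$, choose an affine function $\ell_\gamma$ on $K^c\times\Delta^k$ that is zero at its location and positive elsewhere. Describe its content by finitely many affine inequalities $\alpha(\bar y)\le0$, using $1\le0$ if the content is empty. Replace the condition imposed by $\gamma$ with

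$$\alpha(\bar y)\le\kappa_\gamma\,\ell_\gamma(v)\qquad\text{for each of these }\alpha,\tag{7}$$

where $\kappa_\gamma>0$. All regions are now polytopes. It remains to choose the constants $\kappa_\gamma$.

Say that $\gamma$ *uses* the cells at which body atoms lie in the above verification for a head at $\gamma$. This relation has no cycle, because runs terminate and $\Pi$ is acyclic. We can therefore choose $\kappa_\gamma$ after the constants of the cells that it uses.

Take a rule among (2)–(6) whose head has the name of $\gamma$. Let $\mathcal Z$ be the set of assignments into $B$ that

- satisfy the plain, $\mathit{Zero}$, $\mathit{Idx}$ and $\mathit{Succ}$ atoms of the body;
- place all index and parameter variables in $K$ and $\Delta$; and
- make each remaining body atom satisfy (7) for all cells with its name that $\gamma$ uses.

The set $\mathcal Z$ is a polytope, and it contains every match of the body. Evaluated on the head, $\alpha$ and $\ell_\gamma$ are affine functions on $\mathcal Z$. By the verification in Part 2, $\alpha\le0$ wherever $\ell_\gamma=0$. A sufficiently large $\kappa_\gamma$ thus makes (7) true at each of the finitely many vertices of $\mathcal Z$, and hence on all of $\mathcal Z$. Only finitely many rules and inequalities have to be considered.

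Increase $\kappa_\gamma$ further, so that (7) holds for all $\bar y\in B^r$ at every vertex of $K^c\times\Delta^k$ other than the location of $\gamma$. At each vertex, the regions then agree with those of Part 2. In particular, $P(p_0,w,\cdot)=P_0^w$, and choice rules have witnesses at all vertices. Convex combinations of these give witnesses everywhere else. Midpoint rules again hold by convexity. ∎

**The Ontology.** Let $q$ be r.e., monotone and WL-invariant. By Proposition 1 it is closed under $\rightsquigarrow$. If $q$ is empty, the empty ontology captures it, so assume otherwise.

In case (a), let $G_0,G_1,\dots$ be a computable list of the members of $q$, up to isomorphism and with repetitions allowed. In case (b), let it list all pointed databases. In both cases, $\{t:G_t\in q\}$ is decidable. Let $\tau_t$ be the test $\tau^+$ of $G_t$ if $G_t\in q$, and its test $\tau^-$ otherwise.

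We now list the schemas $\Pi$. Compound subscripts are coded as natural numbers. When $R=M$, the atom $R(\bar Y)$ stands for $\bar Y=\bar X$.

Two choice schemas select values for the unknowns:
$$\exists Z\,U_{t,g}(Z),\qquad \mathit{Ent}(Y)\to\exists Z\,L_{t,u}(Y,Z).$$

The following schemas evaluate each subterm of a form attached to $R$ in $\tau_t$:

$$\begin{aligned}
R(\bar Y)&\to V^R_{t,c}(\bar Y,c)\qquad(c\in\{0,1,-1\}),\\
R(\bar Y)\wedge U_{t,g}(Z)&\to V^R_{t,\pm g}(\bar Y,\pm Z),\\
R(\bar Y)\wedge L_{t,u}(Y_j,Z)&\to V^R_{t,\pm u(Y_j)}(\bar Y,\pm Z),\\
V^R_{t,\lambda}(\bar Y,Z)\wedge V^R_{t,\mu}(\bar Y,Z')&\to V^R_{t,\lambda\circ\mu}(\bar Y,Z\circ Z').
\end{aligned}$$

Number the forms of $\tau_t$ as $\lambda_1,\lambda_2,\dots$, with $\lambda_j$ attached to $R_j$. Their values are collected by
$$V^{R_j}_{t,\lambda_j}(\bar Y,Z)\to N_{t,j}(Z),\qquad N_{t,j-1}(Z)\to N_{t,j}(Z)\quad(j>1),$$
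together with the midpoint schema for $N$. Write $N_t$ for the last of the $N_{t,j}$.

Finally, the decision list is given by

$$\begin{aligned}
&N_t(Z)\to A_t(Z),\qquad A_{t+1}(Z)\to A_t(Z)&&\text{if }G_t\in q,\\
&N_t(Z)\wedge A_{t+1}(Z)\to A_t(Z)&&\text{if }G_t\notin q.
\end{aligned}\tag{8}$$

These are finitely many schemas, and they are acyclic. The ontology $\Sigma$ consists of $\Pi^\circ$, the identities (1), the rules $R(\bar Y)\to\mathit{Ent}(Y_j)$ for all $R\in\mathcal S$ and all $j$, and

$$\mathit{Neg}(-1),\qquad \mathit{Neg}(Z)\to \mathit{Neg}(Z\circ0),$$
$$\mathit{Zero}(I)\wedge A(I,\bar X,Z)\wedge \mathit{Neg}(Z)\to Q(\bar X).\tag{9}$$

**All Answers Are Entailed.** Let $(D,\bar a)\in q$ be isomorphic to $G_m$. Take any model of $(\Sigma,D)$, and the expansion at $\bar a$ given by Lemma 2(1).

For each $t$, choose values for the unknowns of $\tau_t$ using the choice schemas. Then $N_t$ contains the values of all instantiated forms and is closed under $\circ$. By Lemma 1, if $\tau_t$ fires, then $N_t$ contains all but finitely many $\varepsilon_j$.

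The test $\tau_m$ fires, so $A_m$ contains all but finitely many $\varepsilon_j$. This property passes from $A_{t+1}$ to $A_t$. If $G_t\in q$, this is immediate from (8). If $G_t\notin q$, closure under $\rightsquigarrow$ gives $(D,\bar a)\not\rightsquigarrow G_t$. Thus $\tau_t$ fires, and (8) applies again.

Hence $A_0$ contains some $\varepsilon_j$, and (9) yields $Q(\bar a)$.

**The Convex Model.** Fix $D$ with $n$ constants and let $d=\max(n,2)$. Let $W$ be the set of vertices of $\Delta^k$ that correspond to non-answers.

Consider $w\in W$, corresponding to $\bar a$. In case (a), put $m(w)=\infty$. In case (b), choose $m(w)$ such that $G_{m(w)}$ is isomorphic to $(D,\bar a)$. Call a natural number $t$ *silent for $w$* if $t=m(w)$, or if $t<m(w)$ and $G_t\in q$.

If $t$ is silent, then $\tau_t$ does not fire on $(D,\bar a)$. For $t=m(w)$, this holds because $(D,\bar a)\rightsquigarrow G_t$. For $G_t\in q$, it holds because $G_t\rightsquigarrow(D,\bar a)$ would make $\bar a$ an answer. Fix a solution of each of these systems, and extend its local unknowns affinely to $\Delta$.

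In case (a), let $B=\mathbb R^d$. In case (b), only finitely many solutions have been fixed. Let $B=[-\rho,\rho]^d$, where $\rho\ge1$ bounds the absolute values occurring in them.

Interpret $\mathcal S$ as in $\Delta(D)$ and $\mathit{Ent}$ as $\Delta$. Let $\circ$ be the midpoint, $-$ negation, $0$ the origin and $1$ the first unit vector. The identities (1) hold.

Write $z_1$ for the first coordinate of $z\in B$. For $t$ silent for $w$, use the chosen solution to define

$$\begin{aligned}
U^w_{t,g}&=\{z:z_1=g\},&L^w_{t,u}&=\{(y,z):y\in\Delta,\ z_1=u(y)\},\\
N^w_{t,j}&=\{z:z_1\ge0\},&V^{R,w}_{t,\lambda}&=\{(\bar y,z):R(\bar y),\ z_1=\lambda(\bar y)\}.
\end{aligned}$$

These definitions apply to the unknowns, form numbers and subterms that occur in $\tau_t$. For all $t\le m(w)$, put $A^w_t=\{z:z_1\ge0\}$. Every other indexed relation contains all tuples over $B$.

We check that this is an expansion at $w$. Only proper heads need attention.

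- The choice, evaluation and midpoint schemas hold by construction.
- A form that is non-negative on the facts of $R$ is non-negative on their convex hull. This verifies the schemas for $N$.
- For (8), let $t\le m(w)$. If $G_t\in q$, then $t<m(w)$ and $t$ is silent, so both $N^w_t$ and $A^w_{t+1}$ equal $A^w_t$. If $G_t\notin q$, then either $t<m(w)$ and $A^w_{t+1}=A^w_t$, or $t=m(w)$ and $N^w_t=A^w_t$.

Lemma 2(2) now gives a convex model of $\Pi^\circ$ in which $A(p_0,w,z)$ implies $z_1\ge0$ for every $w\in W$. Put
$$\mathit{Neg}=\{z\in B:z_1<0\},\qquad Q=\Delta^k\setminus W.$$
Then (9) holds. The region of $Q$ is obtained from $\Delta^k$ by removing vertices, each of which can be cut off by one strict inequality. It is therefore polyhedral, and it contains exactly the answers among the tuples of constants. This proves (a).

In case (b), all indexed relations are polytopes and only finitely many are proper. Lemma 2(3) makes every region other than $\mathit{Neg}$ and $Q$ a polytope. This proves the first claim of (b).

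If $q$ is Boolean, replace the three rules in (9) by
$$\mathit{Zero}(I)\wedge A(I,Z)\to E(Z),\qquad E(Z\circ0)\to E(Z),\qquad E(-1)\to Q.$$
If $A_0$ contains some $\varepsilon_j$, these rules still derive $Q$. For $D\notin q$, put $E=\{z\in B:z_1\ge0\}$ and make $Q$ false. For $D\in q$, put $E=B$ and make $Q$ true. All regions are now polytopes. ∎

### Proof of Proposition 4

Clearly 2 implies 1.

**1 implies 3.** Only the last property needs proof. Suppose that no forest in $q$ maps to $D$. Let $\widehat D$ be the possibly infinite forest whose incidence graph is the universal cover of that of $D$, taken componentwise. Every finite subset of $\widehat D$ is a forest that maps to $D$. By compactness, $(\Sigma,\widehat D)$ has a model $\mathcal M$ in which $Q$ is false.

Form a structure $\mathcal M'$ whose elements are the non-empty subsets of the universe of $\mathcal M$. Let $R(C_1,\dots,C_r)$ hold if some set of $R$-tuples of $\mathcal M$ has the projections $C_1,\dots,C_r$. Nullary names keep their truth values.

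Consider a match of a quasi-chained body in $\mathcal M'$, and choose a witnessing set of tuples for each atom. Let $\Omega$ be the set of matches in $\mathcal M$ that use only these tuples. Since the body is a forest, any element of the set assigned to a variable extends, atom by atom, to a member of $\Omega$. Thus $\Omega$ is non-empty, and its projections are the sets assigned to the variables.

In particular, no constraint is violated in $\mathcal M'$. For a rule, extend each member of $\Omega$ with witnesses for the head. The projections of the extended matches satisfy the head in $\mathcal M'$. Hence $\mathcal M'\models\Sigma$.

Send each constant of $D$ to the set of interpretations of its copies in $\widehat D$. By the covering property, this is a homomorphism $D\to\mathcal M'$. Since $Q$ is false in $\mathcal M'$, we obtain $D\notin q$.

**3 implies 2.** The empty query is trivial. Otherwise, let $G_0,G_1,\dots$ list the forests in $q$. We use unary relations $T_\theta$ indexed by trees $\theta$ rooted at a constant, and nullary relations $F_G$ indexed by forests $G$.

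For the tree without facts, take $\mathit{Ent}(Y)\to T_\theta(Y)$. For any other tree, fix a fact $R(c_1,\dots,c_r)$ that contains the root, say in position $i$. Removing it leaves trees $\theta_j$ rooted at the $c_j$. Take
$$R(Y_1,\dots,Y_r)\wedge T_{\theta_1}(Y_1)\wedge\dots\wedge T_{\theta_r}(Y_r)\to T_\theta(Y_i).$$

Make $F_\emptyset$ true. For each non-empty forest $G$, fix a rooted component $\theta$ with remainder $G'$, and take $T_\theta(Y)\wedge F_{G'}\to F_G$. Add $F_{G_t}\to A_t$ and $A_{t+1}\to A_t$.

Apply Lemma 2 with $k=0$, and add the rules for $\mathit{Ent}$ and $\mathit{Zero}(I)\wedge A(I)\to Q$. These schemas have forests as bodies, and so do the resulting rules (2)–(6). No extended syntax is needed, so the ontology is quasi-chained. By Lemma 2(1), it derives $Q$ on every member of $q$.

Now let $D\notin q$, and interpret $\mathcal S$ as in $\Delta(D)$. Let $T_\theta$ be the face of $\Delta$ spanned by the possible images of the root under homomorphisms $\theta\to D$. Make $F_G$ true iff $G\to D$, and make all $A_t$ false.

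If a convex combination of $R$-facts has each argument in the corresponding face, then so does every fact with positive weight. This verifies the schemas for $T$. Monotonicity makes every $F_{G_t}$ false, and the other schemas are immediate. Lemma 2(2) gives a convex model in which $Q$ can be made false. For $D\in q$, apply Lemma 2(2) with $W=\emptyset$ and make $Q$ true. ∎

### Proof of Proposition 5

Replace $\bot$ by $Q$ in $\Sigma$, which does not change $q$. Let $s\ge1$ bound the number of atoms in a rule body. By Propositions 2 and 4, it suffices to show that $q$ is witnessed by forests if it is closed under $\rightsquigarrow$.

Let $D\in q$ be non-empty. Since free groups are residually finite, its incidence graph has a finite cover with no cycle of length at most $2(s+1)$. This cover is the incidence graph of a database $D'$. Mapping each constant to the barycentre of its copies shows that $D\rightsquigarrow D'$, so $D'\in q$. Let $\widehat D$ be the universal cover of $D'$.

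Consider the Skolem chase of $D'$, in which Skolem terms depend only on the variables shared by body and head. We prove two claims about each of its atoms $\alpha$, by induction on the derivation:

1. The constants of $\alpha$, including those inside Skolem terms, occur together in some fact of $D'$.
2. For every such fact $f$ and every copy $\hat f$ of $f$ in $\widehat D$, replacing these constants by their copies in $\hat f$ turns $\alpha$ into an atom of the chase of $\widehat D$.

We use the following observation. Any $s+1$ facts of $D'$ form a forest. A copy of one of them therefore extends to a copy of all of them in $\widehat D$, with one copy of each constant.

If $\alpha\in D'$, the first claim is trivial, and the second follows by applying the observation to $f$ and $\alpha$.

Otherwise, $\alpha$ is derived from at most $s$ atoms $\beta_j$, whose constants lie in facts $f_j$. By frontier-guardedness, the constants of $\alpha$ occur in a single $\beta_j$, unless there are none. This gives the first claim. For the second, extend $\hat f$ to a copy of $f$ and all the $f_j$. By induction, the corresponding copies of the $\beta_j$ are in the chase of $\widehat D$. They match the body of the same rule and derive the required copy of $\alpha$.

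Taking $\alpha=Q$ shows that $(\Sigma,\widehat D)\models Q$. By compactness, some finite subset of $\widehat D$ is in $q$. This subset is a forest that maps to $D$. ∎
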